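\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\grad}{grad}

\title{Training 1-Lipschitz Neural Networks\\ to Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analytical solutions of a semidefinite condition give layers that are 1-Lipschitz for every value of their weights, and deep stacks of such layers were recently proved to approximate every 1-Lipschitz map. These results leave open whether training can find the best such map. The usual theory of overparameterization does not apply, since a Lipschitz constraint prevents interpolation. This paper gives global optimality guarantees for SDP-based Lipschitz Layers (SLL). We show that on $N$ arbitrary samples, and at every depth, any two SLL networks with $2N^2$ neurons per layer and enough channels are joined by a path along which the predictions move on a straight line. Hence no convex loss has a spurious valley. Moreover, the closed-form Gershgorin scaling attains the same optimum as the general semidefinite certificate. An approximate version holds at sizes independent of $N$. We then prove that projected gradient descent on all the weights of a deep SLL network reaches, in polynomial time, a loss within $\varepsilon$ of the optimum over \emph{all} 1-Lipschitz maps. This last result uses an explicit initialization, a small padding of the training inputs, and a weak barrier term. It requires no separation or distributional assumption on the data.
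\end{abstract}

\section{Introduction}

A 1-Lipschitz classifier turns its margins into robustness certificates \citep{tsuzuku}. The strength of these certificates therefore depends on how well one solves the problem
\begin{equation}\label{eq:ideal}
\min\ \cL\big(f(x_1),\dots,f(x_N)\big)\quad\text{over all 1-Lipschitz maps } f:\R^d\to\R^m,
\end{equation}
where $\cL$ is a convex loss. In practice, one replaces $f$ by a deep network that is 1-Lipschitz by construction and runs a gradient method on its weights. \citet{araujo} derived several such constructions from one matrix inequality. They also obtained a new one, the SDP-based Lipschitz Layer (SLL), from the Gershgorin circle theorem, and they expected its residual form to make it easy to train.

Passing from \eqref{eq:ideal} to a network can lose something in two ways. The first is expressivity, and this loss is now known to vanish for large networks \citep{goujon,murari}. The second is optimization. Unconstrained wide networks are easy to train because a small change of weights can fit any labels. A 1-Lipschitz network cannot do this. Its best predictions typically lie on the boundary of the feasible set, where the gradient of the loss is nonzero. Furthermore, any distance lost in one layer is lost for all later layers, which seems to invite bad local solutions. This leads to our question:
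\begin{center}
\textbf{\textit{Can local optimization of the weights reach the best 1-Lipschitz function?}}
\end{center}
We give a positive answer by moving the semidefinite condition from the space of weights to the space of samples. There, a deep network acts on the Gram matrix of the data by a \emph{sum} of terms, one per layer. Our contributions are the following.
\begin{itemize}
\item We characterize what an SLL network can do on a dataset by a chain of matrix inequalities, and we show that paths of solutions lift to paths of weights (Theorem~\ref{thm:profile}).
\item We prove that the unmodified training loss of a sufficiently wide SLL network has connected sublevel sets and no spurious valleys. This holds for every convex loss and every dataset, with a width independent of the depth (Theorem~\ref{thm:landscape}). For arbitrarily large datasets, we bound the barriers in terms of the size of a competing network (Theorem~\ref{thm:anyN}).
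\item We prove that projected gradient descent on a regularized loss solves \eqref{eq:ideal} to accuracy $\varepsilon$ in polynomial time, using $d+N+m$ channels and $O(N^2/\varepsilon^2)$ neurons (Theorem~\ref{thm:gd}). In particular, it certifies the training set at nearly the largest possible radius.
\end{itemize}
To our knowledge, these are the first global landscape and convergence guarantees for deep certified Lipschitz networks. The paper is theoretical, and Remark~\ref{rem:scope} states how our algorithm differs from current practice.

\section{Related Work}

Certified layers include convex potential layers \citep{meunier}, almost-orthogonal layers \citep{prach}, SLL \citep{araujo}, and sandwich layers \citep{wang}. The last two build on the semidefinite certificate of \citet{fazlyab}. \citet{bethune} study the minimizers of \eqref{eq:ideal} as classifiers. \citet{goujon} and \citet{murari} prove universality for vector-valued maps, the latter with an error of order $L^{-1/2}$ after $L$ iterations of their construction. One could solve \eqref{eq:ideal} by convex programming and feed the solution to these constructions. This gives no information on the training loss as a function of the weights, and \citet{goujon} notes that his theorem does not address training.

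For unconstrained networks, spurious valleys and connected sublevel sets are studied by \citet{freeman}, \citet{venturi}, and \citet{nguyen}. Gradient descent is analyzed by \citet{du} and \citet{allenzhu}. The exact results for deep nonlinear networks in this line rely on the ability to fit arbitrary outputs.

Several of our tools come from that literature. Freeing neurons by homogeneity and a dimension count, and then growing a better network in their place, follows \citet{haeffele}; see also \citet{pilanci}. \citet{jacot} rewrite deep networks with weight decay in terms of Gram matrices and show that $N(N+1)$ neurons per layer attain the optimum. This is the closest precedent for Section~\ref{sec:landscape}. The passage between Gram matrices and their factors is in the spirit of \citet{burer}. Theorem~\ref{thm:anyN} adapts the argument of \citet{kuditipudi}, whose stability assumptions become unnecessary for SLL. Interpolating squared distances to obtain a contracting motion is a classical device \citep{alexander}.

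Finally, a well-conditioned convex reparameterization implies convergence of gradient methods. This principle is familiar from policy optimization in control \citep{sun,fatkhullin}. Our task in Section~\ref{sec:gd} is to find such a reparameterization for a deep nonlinear network, with a conditioning that is polynomial in the depth.

\section{Background}

\paragraph{Notation.}
There are $N\ge2$ inputs, stored as the rows of $X\in\R^{N\times d}$, and $\diam(X)=\max_{i,j}\norm{x_i-x_j}$. The ReLU $\sigma$ and the absolute value act entrywise. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. Fix $C\in\R^{(N-1)\times N}$ whose rows form an orthonormal basis of $\one^\perp$. For a matrix $A$ with rows $a_1,\dots,a_N$, its centered version is $\bar A=CA$. Then
\begin{equation}\label{eq:center}
\bar A\bar A^\top=-\tfrac12\,C\big(\norm{a_i-a_j}^2\big)_{ij}C^\top,
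\qquad
\norm{\bar A}_F^2=\tfrac1{2N}\textstyle\sum_{i,j}\norm{a_i-a_j}^2 .
\end{equation}

\paragraph{SLL networks.}
An SLL with $w$ channels and $n$ neurons is the map
\begin{equation}\label{eq:sll}
h(z)=z-2WT^{-1}\sigma(W^\top z+b),\qquad T=\diag\Big(\textstyle\sum_j|W^\top W|_{ij}\,q_j/q_i\Big),
\end{equation}
where $W\in\R^{w\times n}$ has no zero column, $q\in\R^n$ is positive, and $b\in\R^n$. It is always 1-Lipschitz \citep[Theorem~3]{araujo}. An \emph{SLL network} of depth $L$ pads its input with zeros to $\R^w$ and computes
\[
f_\theta(x)=R^\top(h_L\circ\dots\circ h_1)(x,0)+c,\qquad \norm{R}\le1 .
\]
The parameter $\theta$ collects all $(W_\ell,q_\ell,b_\ell)$ and $(R,c)$. We denote by $Z_\ell\in\R^{N\times w}$ the features of the samples after $\ell$ layers, and by $Y(\theta)\in\R^{N\times m}$ the predictions.

For a positive diagonal matrix $D$, replacing $(W,q,b)$ by $(WD,D^{-1}q,Db)$ changes $T$ to $D^2T$ and leaves $h$ unchanged. Taking $D=T^{-s/2}$ for $s\in[0,1]$ moves any layer continuously to one with $T=I$, that is, with $|W^\top W|q=q$. We call such layers and networks \emph{normalized}.

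\paragraph{Certified networks.}
More generally, a layer $h(z)=Hz+F\sigma(W^\top z+b)$ is 1-Lipschitz if some diagonal $\Lambda\succeq0$ satisfies
\begin{equation}\label{eq:lmi}
\begin{bmatrix}H&F\end{bmatrix}^\top\begin{bmatrix}H&F\end{bmatrix}\preceq
\begin{bmatrix}I&-W\Lambda\\-\Lambda W^\top&2\Lambda\end{bmatrix}
\end{equation}
\citep[Theorem~4]{araujo}. A \emph{certified network} of depth $L$ consists of $L$ such layers, of any dimensions, between two affine 1-Lipschitz maps. SLL networks are certified, with $\Lambda=2T^{-1}$.

\section{The Loss Landscape of SLL Networks}\label{sec:landscape}

We first describe a network by what it does to the samples. We then use this description to construct paths in weight space.

\subsection{The Algebraic Condition in Sample Space}

The \emph{profile} of a normalized network consists of the vectors $q_\ell$ and the matrices
\[
U_\ell=Z_{\ell-1}W_\ell+\one b_\ell^\top,\qquad M_\ell=W_\ell^\top W_\ell,\qquad \ell=1,\dots,L+1,
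\]
where $(W_{L+1},b_{L+1})=(R,c)$, so that $U_{L+1}=Y$. Conversely, consider any matrices $U_\ell$, symmetric matrices $M_\ell$, and positive vectors $q_\ell$ of these sizes. Set $A_\ell=\sigma(U_\ell)$, $G_0=\bar X\bar X^\top$, and
\begin{equation}\label{eq:gram}
G_\ell=G_{\ell-1}-2\bar U_\ell\bar A_\ell^\top-2\bar A_\ell\bar U_\ell^\top+4\bar A_\ell M_\ell\bar A_\ell^\top,\qquad \ell\le L .
\end{equation}
We call the profile \emph{feasible} if
\begin{equation}\label{eq:feas}
\begin{bmatrix}G_{\ell-1}&\bar U_\ell\\ \bar U_\ell^\top&M_\ell\end{bmatrix}\succeq0\quad(\ell\le L+1),
\qquad |M_\ell|q_\ell=q_\ell\quad(\ell\le L),\qquad M_{L+1}\preceq I .
\end{equation}
The Gershgorin theorem, applied to $\diag(q_\ell)^{-1}M_\ell\diag(q_\ell)$, then gives $M_\ell\preceq I$ for all $\ell$.

\begin{theorem}\label{thm:profile}
Suppose that $w\ge d$ and $w>\min(N-1,\,d+Ln)+\max(n,m)$.
\begin{enumerate}
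\item A profile is feasible if and only if it is the profile of a normalized SLL network.
\item Let $\pi(s)$, $s\in[0,1]$, be a continuous semialgebraic path of feasible profiles, and let $\theta^0,\theta^1$ be normalized networks with profiles $\pi(0),\pi(1)$. Then some continuous path $\theta(s)$ from $\theta^0$ to $\theta^1$ has profile $\pi(\lambda(s))$, where $\lambda$ is a continuous nondecreasing map of $[0,1]$ onto itself.
\end{enumerate}
\end{theorem}

The proofs of all theorems are in Appendix~\ref{app:proofs}. We call a map $\lambda$ as above a \emph{time change}. It lets the profile pause while the weights rotate, which may be needed when the features change rank.

The case $M_\ell=I$ is especially simple. Since $|U|=2\sigma(U)-U$, conditions \eqref{eq:gram} and \eqref{eq:feas} become
\begin{equation}\label{eq:orth}
G_\ell=G_{\ell-1}+C\big(|U_\ell||U_\ell|^\top-U_\ell U_\ell^\top\big)C^\top,
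\qquad \bar U_\ell\bar U_\ell^\top\preceq G_{\ell-1}.
\end{equation}
Each neuron adds a term that depends only on its own column of $U_\ell$. Composition of layers has become addition, and the layers interact only through the semidefinite constraints.

\subsection{No Spurious Valleys at Any Depth}

\begin{theorem}\label{thm:landscape}
Let $n\ge2N(N-1)$ and $w\ge\max(d,\,N+n,\,N+m)$. For every $X$ and every depth $L\ge1$, the following statements hold.
\begin{enumerate}
\item Any two SLL networks $\theta^0,\theta^1$ are joined by a continuous path such that, for a time change $\lambda$,
\[
Y(\theta(s))=(1-\lambda(s))\,Y(\theta^0)+\lambda(s)\,Y(\theta^1).
\]
\item For every certified network $f^*$ of depth $L$, however wide, some SLL network $\theta$ satisfies $f_\theta(x_i)=f^*(x_i)$ for all $i$.
\item For every 1-Lipschitz map $f^*$, some SLL network $\theta$ satisfies
\[
\max_i\norm{f_\theta(x_i)-f^*(x_i)}\le\diam(X)\sqrt{N/(2L)} .
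\]
\end{enumerate}
\end{theorem}

The exponent in Statement~3 already appears in \citet{murari}. We include a short proof because Section~\ref{sec:gd} uses the same construction.

\begin{corollary}\label{cor:valley}
Under these assumptions, let $\cL:\R^{N\times m}\to\R$ be convex. Then every sublevel set of $\theta\mapsto\cL(Y(\theta))$ is path connected. From every $\theta$, and for every certified network $f^*$ of depth $L$, a continuous path of nonincreasing loss reaches a loss at most that of $f^*$. If $\cL$ is $B$-Lipschitz for the norm $\max_i\norm{y_i}$, the same holds for every 1-Lipschitz map $f^*$, up to an additive error $B\diam(X)\sqrt{N/(2L)}$.
\end{corollary}

Indeed, the loss is convex along the segment in Statement~1. It never exceeds its larger endpoint value, and it is nonincreasing until its minimum on the segment, where we stop.

Theorem~\ref{thm:landscape} also bears on two issues raised by \citet{araujo}: the conservatism of diagonal dominance, and the search for better solutions of \eqref{eq:lmi}. At these widths, no solution of \eqref{eq:lmi}, residual or not, achieves a smaller training loss than the Gershgorin formula at the same depth. The proof uses a special property of that formula: the identity $|M|q=q$ is preserved along the segment from $M$ to $I$.

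\subsection{A Bound for Arbitrarily Large Datasets}

When $N$ is much larger than the network, we can still compare with any network that has moderately fewer neurons per layer.

\begin{theorem}\label{thm:anyN}
Let $w>d+Ln+\max(n,m)$, and let $Y^*$ be the predictions of a certified network of depth $L$ with at most $k\le n$ neurons per layer. From every SLL network $\theta^0$ there is a continuous path with $Y(\theta(1))=Y^*$ such that, for a time change $\lambda$,
\[
\big\|Y(\theta(s))-(1-\lambda(s))Y(\theta^0)-\lambda(s)Y^*\big\|_F\le2L\sqrt{k/n}\,\norm{\bar X}_F .
\]
\end{theorem}

For an average of convex $B$-Lipschitz losses, the barrier along this path is at most $2BL\sqrt{k/n}$ times the standard deviation $\norm{\bar X}_F/\sqrt N$ of the inputs. This bound does not depend on $N$ or on the starting point.

\section{From Paths to Algorithms: Global Convergence of Gradient Descent}\label{sec:gd}

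A descending path need not be one that gradient descent follows. For instance, inactive neurons create flat local minima at every size (Appendix~\ref{app:flat}). We now exhibit a region of weight space that contains nearly optimal networks and that gradient descent never leaves. Depth takes the place of width here, and we use one neuron per layer, so that \eqref{eq:sll} reads
\[
h_\ell(z)=z-2v_\ell\,\sigma(v_\ell^\top z+b_\ell)/\norm{v_\ell}^2 .
\]

\paragraph{The problem.}
Scale the data so that $\norm{x_i}\le1/2$, and fix $B\ge1$. Let $\cL(Y)=\frac1N\sum_i\phi_i(y_i)$, where each $\phi_i:\R^m\to[0,\infty)$ is convex, has a $B$-Lipschitz gradient, and satisfies $\phi_i(0)\le B$. This includes the squared loss and the cross-entropy with any temperature and offset. Given $\varepsilon\in(0,1]$, set
\begin{equation}\label{eq:params}
\eta=\frac{\varepsilon}{6B},\qquad K=\Big\lceil\frac{6N}{\eta^2}\Big\rceil,\qquad L=NK,\qquad w=d+N+m,\qquad \tau=\frac{\varepsilon\eta^2}{44L^2}.
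\end{equation}

\paragraph{The objective.}
During training, we pad sample $i$ as $(x_i,\eta e_i,0)$. Write $\tilde Y$ for the resulting predictions. The trained network is evaluated with the usual zero padding, which moves each prediction by at most $\eta$.

On the training inputs, let $u_\ell\in\R^N$ be the preactivations of layer $\ell$, and let $G_\ell=\bar Z_\ell\bar Z_\ell^\top$. The slacks of the semidefinite constraints in \eqref{eq:orth} are $P_\ell=G_{\ell-1}-\bar u_\ell\bar u_\ell^\top$ for $\ell\le L$ and $P_{L+1}=G_L-C\tilde Y\tilde Y^\top C^\top$. We minimize
\begin{equation}\label{eq:J}
J=\cL(\tilde Y)+\tau\cR,\qquad
\cR=\sum_{\ell=1}^{L}\ \sum_{i,j:\ u_{\ell i}>0>u_{\ell j}}\frac1{|u_{\ell i}u_{\ell j}|}+\sum_{\ell=1}^{L+1}\tr P_\ell^{-1}+\norm{\tilde Y}_F^2 .
\end{equation}
The first term of $\cR$ keeps the samples away from the kinks of the ReLUs. The second keeps the features from collapsing.

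\paragraph{The algorithm.}
Group the layers into $K$ rounds of $N$ layers. For $\ell=(k-1)N+i$ with $1\le i\le N$, put $i(\ell)=i$ and initialize
\[
v_\ell=e_{d+i},\qquad b_\ell=-\eta\Big(1-\frac{2k-1}{4K}\Big).
\]
Let $R$ select the last $m$ channels, and let $c=0$. This point $\theta_0$ does not depend on the inputs or the labels. We then iterate
\begin{equation}\label{eq:gd}
\theta_{\nu+1}=\operatorname{Proj}_{\cM}\big(\theta_\nu-\gamma\nabla J(\theta_\nu)\big),\qquad
\cM=\{\theta:\ \norm{v_\ell}=1\text{ for all }\ell,\ R^\top R=I\}.
\end{equation}
The projection only normalizes each $v_\ell$ and replaces $R$ by its polar factor. All weights and biases are trained with the same step size, and every iterate is 1-Lipschitz.

\begin{theorem}\label{thm:gd}
There is a polynomial $p=p(N,d,m,B,1/\varepsilon)$ such that, for every step size $0<\gamma\le1/p$ and every $\nu\ge p/\gamma$, the iterates \eqref{eq:gd} are well defined and satisfy
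\[
\frac1N\sum_{i=1}^N\phi_i\big(f_{\theta_\nu}(x_i)\big)\le\frac1N\sum_{i=1}^N\phi_i\big(f^*(x_i)\big)+\varepsilon
\]
for every 1-Lipschitz map $f^*:\R^d\to\R^m$ with $\max_i\norm{f^*(x_i)}\le B$.
\end{theorem}

The proof has three ingredients. First, the neuron of layer $\ell$ fires on sample $i(\ell)$ only, and on the set of weights with this activation pattern $J$ is convex after a change of variables. Second, this single pattern is rich enough to approximate every 1-Lipschitz map on the data. Third, every direction in the convex variables can be followed with a weight velocity of polynomial size. A direct layer-by-layer estimate of this velocity is exponential in the depth. We avoid this by showing that the only quantity that accumulates across layers is a rotation, and that it accumulates additively.

\paragraph{Application to certified robustness.}
Suppose that the labels are $\kappa_i\in\{1,\dots,m\}$ and that the closest pair of differently labeled inputs is at distance $2r$. No classifier is robust on all samples at a radius above $r$. The targets $y_i^*=\sqrt2\,r\,e_{\kappa_i}$ extend to a 1-Lipschitz map by Kirszbraun's theorem. Apply Theorem~\ref{thm:gd} with $\phi_i(y)=\norm{y-y_i^*}^2$, $B=2$, and $\varepsilon=\delta^2/N$, where $0<\delta<r$. Every prediction is then within $\delta$ of its target, so every margin is at least $\sqrt2(r-\delta)$. Thus gradient descent certifies all training samples at radius $r-\delta$ in polynomial time.

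\begin{remark}\label{rem:scope}
Theorems~\ref{thm:landscape} and~\ref{thm:anyN} concern the unmodified loss and any starting point. Theorem~\ref{thm:gd} needs the padding, the barrier, and the initialization above, and its polynomial is large. We do not prove convergence from a random initialization or without the barrier. All results are for dense layers.
\end{remark}

\section{Conclusion}

On a finite dataset, the semidefinite condition behind 1-Lipschitz layers becomes an additive recursion for Gram matrices. This structure rules out spurious valleys in wide SLL networks and shows that the Gershgorin scaling loses nothing at those widths. It also yields a gradient method that finds a nearly optimal 1-Lipschitz function in polynomial time. It remains open whether $O(N)$ neurons per layer suffice in Theorem~\ref{thm:landscape}, and whether gradient noise can replace the barrier in Theorem~\ref{thm:gd}.

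\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:profile}}

\paragraph{Statement 1.}
In a normalized network, $\bar U_\ell=\bar Z_{\ell-1}W_\ell$ and $\bar Z_\ell=\bar Z_{\ell-1}-2\bar A_\ell W_\ell^\top$. Expanding shows that $\bar Z_\ell\bar Z_\ell^\top$ obeys \eqref{eq:gram}, so it equals $G_\ell$. The block matrix in \eqref{eq:feas} is then the Gram matrix of the rows of $\bar Z_{\ell-1}$ and the columns of $W_\ell$. Hence the profile is feasible.

Conversely, take a feasible profile and suppose that its first $\ell-1$ layers have been realized. Write $Z=Z_{\ell-1}$, so that $\bar Z\bar Z^\top=G_{\ell-1}$, and consider
\[
\cF=\{W:\ \bar ZW=\bar U_\ell,\ W^\top W=M_\ell\}.
\]
By \eqref{eq:feas}, the columns of $\bar U_\ell$ lie in the range of $\bar Z$, and $\Sigma=M_\ell-\bar U_\ell^\top G_{\ell-1}^\dagger\bar U_\ell\succeq0$. Thus $\cF$ consists of the matrices $\bar Z^\dagger\bar U_\ell+W_\perp$, where the columns of $W_\perp$ lie in $\ker\bar Z$ and $W_\perp^\top W_\perp=\Sigma$.

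The rank of $\bar Z$ is at most $\min(N-1,d+Ln)$, so $\dim\ker\bar Z$ exceeds the number of columns of $W$. Therefore such matrices $W_\perp$ exist, and any two differ by an orthogonal map of $\ker\bar Z$. This map can be given determinant one, since some reflection fixes all the columns. So $\cF$ is nonempty and connected. Any $W\in\cF$, together with the bias
\begin{equation}\label{eq:bias}
b=\tfrac1N(U_\ell-ZW)^\top\one,
\end{equation}
realizes layer $\ell$. Induction up to $\ell=L+1$ proves Statement~1.

\paragraph{Statement 2.}
We use three standard facts \citep[Chapters~3 and~6]{dries}. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of one variable has finitely many discontinuities and has one-sided limits everywhere. Any two points of a connected semialgebraic set are joined within it by a continuous semialgebraic path.

Suppose that the first $\ell-1$ layers follow continuous semialgebraic paths with the required endpoints, and that they realize $\pi\circ\lambda$ for a piecewise linear time change $\lambda$. The sets $\cF(s)$ for layer $\ell$ form a semialgebraic family. Choose a semialgebraic selection $W(s)$ whose values at $0$ and $1$ are the weights of $\theta^0$ and $\theta^1$. It is bounded because $M_\ell\preceq I$. At a discontinuity $s_0$, its one-sided limits belong to $\cF(s_0)$, by continuity of the defining equations.

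Insert a time interval at $s_0$. During this interval, keep the profile and the earlier layers fixed, and move $W$ inside $\cF(s_0)$ from the left limit to the right limit. At $s_0=0$ or $1$, use the prescribed value in place of the missing limit. After finitely many insertions and a rescaling of time, $W$ is continuous and semialgebraic, and so is the bias \eqref{eq:bias}. This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:landscape}}

\paragraph{Statement 1.}
Normalize both networks. By Theorem~\ref{thm:profile}, it suffices to construct a suitable path of feasible profiles. We use three semialgebraic moves.

\emph{Orthogonalizing.} Keep all $U_\ell$ and $q_\ell$ fixed, and set $M_\ell(s)=(1-s)M_\ell+sI$. Since $M_\ell$ has a nonnegative diagonal, $|M_\ell(s)|=(1-s)|M_\ell|+sI$, and so $|M_\ell(s)|q_\ell=q_\ell$ for $\ell\le L$. Also $M_\ell\preceq M_\ell(s)\preceq I$, so \eqref{eq:gram} gives $G_\ell(s)\succeq G_\ell$. Both diagonal blocks in \eqref{eq:feas} increase, and feasibility is preserved. Once $M_\ell=I$, move $q_\ell$ linearly to $\one$. From now on, feasibility is given by \eqref{eq:orth}.

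\emph{Pruning.} For $\ell\le L$, the matrix $U_\ell$ enters \eqref{eq:orth} only through the sum, over its columns $u^{(j)}$, of the pairs
\[
\big(Cu^{(j)}u^{(j)\top}C^\top,\ C|u^{(j)}||u^{(j)}|^\top C^\top\big).
\]
These pairs lie in a space of dimension $N(N-1)$. By Carath\'eodory's theorem for cones, the same sum is obtained with coefficients $\omega_j\ge0$ of which at most $N(N-1)$ are nonzero. Multiplying $u^{(j)}$ by $\sqrt{1-s+s\omega_j}$ preserves the sum and leaves at most $N(N-1)$ nonzero columns at $s=1$. A column $u$ can also be transferred to a zero column along $(\sqrt{1-s}\,u,\sqrt s\,u)$.

Neither move changes $Y$. Since $n\ge2N(N-1)$, we can bring the two profiles to ones in which $U_\ell^0$ and $U_\ell^1$ use disjoint sets of columns for each $\ell\le L$.

\emph{Mixing.} Set $U_\ell(s)=\sqrt{1-s}\,U_\ell^0+\sqrt s\,U_\ell^1$ for $\ell\le L$, and $Y(s)=(1-s)Y^0+sY^1$. By disjointness, $\bar U_\ell(s)\bar U_\ell(s)^\top$ and $G_\ell(s)$ are affine in $s$. Hence the constraints for $\ell\le L$ hold. For the last constraint,
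\[
\bar Y(s)\bar Y(s)^\top\preceq(1-s)\bar Y^0\bar Y^{0\top}+s\bar Y^1\bar Y^{1\top}\preceq G_L(s).
\]
The required path consists of the first two moves for $\theta^0$, the mixing move, and the first two moves for $\theta^1$ in reverse.

\paragraph{Statement 2.}
Consider a layer satisfying \eqref{eq:lmi}, with input features $Z$ and output features $Z'$. Put $V=W(\Lambda/2)^{1/2}$, $U=(ZW+\one b^\top)(\Lambda/2)^{1/2}$, and $A=\sigma(U)$. The right side of \eqref{eq:lmi} is positive semidefinite. Evaluating its quadratic form at $(z,W^\top z/2)$ gives $VV^\top\preceq I$, so
\[
\bar U\bar U^\top=\bar ZVV^\top\bar Z^\top\preceq\bar Z\bar Z^\top .
\]
Next multiply \eqref{eq:lmi} on the left by $[\,\bar Z\ \ C\sigma(ZW+\one b^\top)\,]$ and on the right by its transpose. Positive homogeneity of $\sigma$ gives
\[
\bar Z'\bar Z'^\top\preceq\bar Z\bar Z^\top-2\bar U\bar A^\top-2\bar A\bar U^\top+4\bar A\bar A^\top .
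\]
Form a profile from these matrices $U$, the predictions of $f^*$, and $M_\ell=I$. By induction, its matrices $G_\ell$ dominate the Gram matrices of the features of $f^*$. The readout of $f^*$ is 1-Lipschitz, so the profile is feasible. Prune it to at most $N(N-1)$ columns per layer, add zero columns, and apply Theorem~\ref{thm:profile}.

\paragraph{Statement 3.}
If $\diam(X)=0$, a constant network suffices. Otherwise let $y_i^*=f^*(x_i)$ and
\begin{equation}\label{eq:Delta}
\Delta_{ij}=\norm{x_i-x_j}^2-\norm{y_i^*-y_j^*}^2\ge0,
\qquad\text{so that}\qquad
\tfrac12C\Delta C^\top=\bar Y^*\bar Y^{*\top}-\bar X\bar X^\top
\end{equation}
by \eqref{eq:center}. Put $\alpha^2=N\diam(X)^2/(8L)$, and consider the padded inputs $(x_i,2\alpha e_i)$. In every layer take $M_\ell=I$ and $U_\ell=U=\alpha I-\Delta/(8L\alpha)$. Since $\Delta$ has a zero diagonal, $|U|=\alpha I+\Delta/(8L\alpha)$, and so $|U||U|^\top-UU^\top=\Delta/(2L)$. Hence
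\[
G_\ell=(1-\ell/L)\,\bar X\bar X^\top+(\ell/L)\,\bar Y^*\bar Y^{*\top}+4\alpha^2I .
\]
As $\norm{\Delta}\le N\diam(X)^2$, we have $\norm{U}\le2\alpha$. Thus \eqref{eq:orth} holds with predictions $Y^*$. By Theorem~\ref{thm:profile}, some sufficiently wide SLL network $g$ satisfies $g(x_i,2\alpha e_i)=y_i^*$. The certified network $x\mapsto g(x,0)$ has error at most $2\alpha$ on each sample, and Statement~2 finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:anyN}}

The width assumption of Theorem~\ref{thm:profile} holds. Normalize $\theta^0$ and lift the orthogonalizing move. We reach a network with the same predictions and with $W_\ell^\top W_\ell=I$.

Now treat the layers $\ell=1,\dots,L$ in turn. The earlier layers are 1-Lipschitz, so \eqref{eq:center} gives $\norm{\bar U_\ell}_F\le\norm{\bar Z_{\ell-1}}_F\le\norm{\bar X}_F$. Some $k$ columns of $\bar U_\ell$ therefore have total squared norm at most $(k/n)\norm{\bar X}_F^2$. Lower the biases of these neurons until they are inactive on all samples. For each $s\ge0$, the function $u\mapsto\sigma(u)-\sigma(u-s)$ is 1-Lipschitz. By \eqref{eq:center}, the matrix $\bar Z_\ell$ stays within Frobenius distance $\delta=2\sqrt{k/n}\,\norm{\bar X}_F$ of its value before this step.

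If the mean row of $Z_\ell$ moves by a vector $z$, simultaneously subtract $W_j^\top z$ from each later bias $b_j$, including that of the readout. This cancels the translation. The rest of the network is 1-Lipschitz, so the predictions move by at most $\delta$.

During all $L$ steps, the predictions stay within $L\delta$ of $Y(\theta^0)$. The selected columns now satisfy $|u|=-u$, so they contribute nothing to $G_\ell$. Scaling them to zero preserves \eqref{eq:orth}. The proof of Statement~2 above gives a feasible profile for $Y^*$ with at most $k$ columns per layer. Place these columns in the freed positions, apply the mixing move, and lift by Theorem~\ref{thm:profile}. The predictions follow a segment that starts within $L\delta$ of $Y(\theta^0)$ and ends at $Y^*$. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}

All features refer to the padded training inputs, so $G_0=\bar X\bar X^\top+\eta^2I$. We call a quantity \emph{moderate} if its norm is bounded by a fixed polynomial in $N,d,m,B,1/\varepsilon$, uniformly over the layers and the parameters considered. Let $Y^*$ minimize $\cL$ on the compact set
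\[
\{Y:\ \norm{y_i-y_j}\le\norm{x_i-x_j},\ \norm{y_i}\le B\text{ for all }i,j\}.
\]
It suffices to compare with $Y^*$, and $\cL(Y^*)\le\cL(0)\le B$.

Let $\cC$ be the relatively open subset of $\cM$ on which every $P_\ell$ is positive definite, and every $u_\ell$ is positive at $i(\ell)$ and negative elsewhere. Put $\cS=\{\theta\in\cC:J(\theta)\le2B\}$.

\paragraph{Step 1: convex variables.}
For $\theta\in\cC$ and $i=i(\ell)$, define $a_\ell=u_{\ell i}^2$ and $t_\ell=u_{\ell i}\,\sigma(-u_\ell)\in\R^N$. Then $t_{\ell i}=0$, and \eqref{eq:orth} gives
\begin{equation}\label{eq:coords}
u_\ell=\frac{a_\ell e_i-t_\ell}{\sqrt{a_\ell}},\qquad
G_\ell=G_{\ell-1}+2C\big(e_it_\ell^\top+t_\ell e_i^\top\big)C^\top .
\end{equation}
Use these formulas to regard $u_\ell$, $G_\ell$, and $P_\ell$ as functions of $\zeta=((a_\ell,t_\ell)_\ell,\tilde Y)$. Each $G_\ell$ is affine in $\zeta$. The maps $(a,y)\mapsto yy^\top/a$ for $a>0$ and $Y\mapsto YY^\top$ are convex in the semidefinite order, so each $P_\ell$ is concave. Hence the domain defined by $a_\ell>0$, $t_{\ell j}>0$ for $j\ne i(\ell)$, and $P_\ell\succ0$ is convex. Since $P\mapsto\tr P^{-1}$ is convex and decreasing, the function
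\[
\Phi(\zeta)=\cL(\tilde Y)+\tau\Big(\sum_{\ell\le L}\sum_{j\ne i(\ell)}\frac1{t_{\ell j}}+\sum_{\ell\le L+1}\tr P_\ell^{-1}+\norm{\tilde Y}_F^2\Big)
\]
is convex on this domain. On $\cC$ we have $J(\theta)=\Phi(\zeta(\theta))$.

\paragraph{Step 2: the initial point and a competitor.}
Suppose that a point satisfies
\begin{equation}\label{eq:interior}
t_{\ell j}\ge\frac{\eta^2}{8K}\quad(j\ne i(\ell)),\qquad P_\ell\succeq\frac{\eta^2}{4N}I,\qquad \norm{\tilde Y}_F^2\le NB^2 .
\end{equation}
Since $L\ge6N^2$ and $B\le1/\eta$, it has
\[
\cR\le8L^2/\eta^2+8LN^2/\eta^2+NB^2\le11L^2/\eta^2,
\]
and therefore $\tau\cR\le\varepsilon/4$.

At $\theta_0$, each round lowers the padding entry of each sample by $\eta/(2K)$, so this entry stays at least $\eta/2$. In each layer, the active preactivation is $\eta/(4K)$ and the others are at most $-\eta/2$. Moreover, for $\ell\le L$ and $i=i(\ell)$,
\[
P_\ell=\bar Z_{\ell-1}(I-v_\ell v_\ell^\top)\bar Z_{\ell-1}^\top\succeq\frac{\eta^2}4\,C(I-e_ie_i^\top)C^\top\succeq\frac{\eta^2}{4N}I,
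\]
because $\norm{Ce_i}^2=1-1/N$. Also $\tilde Y=0$ and $P_{L+1}\succeq(\eta^2/4)I$. Thus \eqref{eq:interior} holds, $J(\theta_0)\le B+1/4$, and $\theta_0\in\cS$.

For the competitor, take $\Delta$ from \eqref{eq:Delta} and let $S=\Delta+\eta^2(\one\one^\top-I)$. Its diagonal is zero and its other entries lie in $[\eta^2,2]$. Define $\zeta^*$ by
\[
t_\ell=\frac{Se_{i(\ell)}}{8K},\qquad a_\ell=\norm{t_\ell},\qquad \tilde Y=Y^* .
\]
By \eqref{eq:coords}, a full round adds $CSC^\top/(2K)$ to the Gram matrix. Hence $G_L=\bar Y^*\bar Y^{*\top}+(\eta^2/2)I$. Between rounds, the Gram matrix is a convex combination of $G_0$ and $G_L$, so it dominates $(\eta^2/2)I$.

A partial round adds $C(DS+SD)C^\top/(4K)$ for a diagonal projection $D$, and this has norm at most $N/K$. Finally, $\norm{u_\ell}^2=2\norm{t_\ell}\le N/(2K)$. Therefore
\[
P_\ell\succeq\Big(\frac{\eta^2}2-\frac{3N}{2K}\Big)I\succeq\frac{\eta^2}4I\qquad\text{for all }\ell .
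\]
So $\zeta^*$ satisfies \eqref{eq:interior}, and $\Phi(\zeta^*)\le\cL(Y^*)+\varepsilon/4$.

\paragraph{Step 3: smoothness near $\cS$.}
Let $\theta\in\cS$ and $\mu=\tau/(2B)$. All terms of $J$ are nonnegative, so $t_{\ell j}\ge\mu$ for $j\ne i(\ell)$, $P_\ell\succeq\mu I$, and $\norm{\tilde Y}_F^2\le1/\mu$. In particular, $G_\ell\succeq P_{\ell+1}\succeq\mu I$.

The rows of each $Z_\ell$ are at mutual distance at most $2$, and $u_\ell$ has entries of both signs. Hence $|u_{\ell j}|\le2$, and the bound on $t_\ell$ gives $|u_{\ell j}|\ge\mu/2$ for all $j$. Each layer moves a sample by at most $4$. It follows that all features and biases are moderate.

Freeze the activation pattern of $\theta$. On a given sample, layer $\ell$ is then either the identity or the map
\[
z\mapsto\Big(I-\frac{2v_\ell v_\ell^\top}{\norm{v_\ell}^2}\Big)z-\frac{2b_\ell v_\ell}{\norm{v_\ell}^2},
\]
whose linear part is orthogonal. Each feature is thus a sum of at most $L+1$ terms, each a product of at most $L$ orthogonal matrices with a moderate vector. By the product rule, its first and second derivatives in the parameters are moderate within distance $1/2$ of $\theta$.

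Consequently, on a ball around $\theta$ whose inverse radius is moderate, the frozen preactivations keep their signs, $t_{\ell j}\ge\mu/2$, and $P_\ell\succeq(\mu/2)I$. On this ball the frozen network is the actual network. We conclude that there is a moderate $\beta\ge1$ with the following property. Within distance $1/\beta$ of any $\theta\in\cS$, the pattern is unchanged, all $P_\ell$ are positive definite, $\norm{\nabla J}\le\beta$, and $\nabla J$ is $\beta$-Lipschitz.

\paragraph{Step 4: gradient domination.}
Let $\grad J$ denote the component of $\nabla J$ tangent to $\cM$. We claim that, for a moderate $\Gamma$,
\begin{equation}\label{eq:PL}
J(\theta)-\Phi(\zeta^*)\le\Gamma\,\norm{\grad J(\theta)}\qquad\text{for all }\theta\in\cS .
\end{equation}
It suffices to find a moderate tangent vector $\dot\theta$ along which $\zeta$ has derivative $\zeta^*-\zeta$. Indeed, convexity then gives
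\[
\Phi(\zeta)-\Phi(\zeta^*)\le-\langle\nabla\Phi(\zeta),\zeta^*-\zeta\rangle=-\langle\grad J(\theta),\dot\theta\rangle .
\]
By \eqref{eq:coords} and Step~3, this direction prescribes moderate derivatives $\dot u_\ell$, $\dot G_\ell$, $\dot{\tilde Y}$, and $\dot A_\ell$, where $A_\ell=\sigma(u_\ell)=\sqrt{a_\ell}\,e_{i(\ell)}$. Define the moderate matrices
\[
E_\ell=\tfrac12\dot G_\ell G_\ell^{-1}\bar Z_\ell,\qquad\text{which satisfy}\qquad E_\ell\bar Z_\ell^\top+\bar Z_\ell E_\ell^\top=\dot G_\ell .
\]
We choose $(\dot v_\ell,\dot b_\ell)$ in order of increasing $\ell$, so that $u_\ell$ has the prescribed derivative and
\begin{equation}\label{eq:rot}
\dot{\bar Z}_\ell=\bar Z_\ell\Omega_\ell+E_\ell\qquad\text{with }\Omega_\ell\text{ skew-symmetric.}
\end{equation}
This holds for $\ell=0$ with $\Omega_0=0$. Given \eqref{eq:rot} for $\ell-1$, set
\begin{equation}\label{eq:vdot}
\dot v_\ell=-\Omega_{\ell-1}v_\ell+\xi_\ell,\qquad
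\xi_\ell=(I-v_\ell v_\ell^\top)\bar Z_{\ell-1}^\top P_\ell^{-1}\big(C\dot u_\ell-E_{\ell-1}v_\ell\big).
\end{equation}
Then $v_\ell^\top\dot v_\ell=0$. Since $\bar Z_{\ell-1}(I-v_\ell v_\ell^\top)\bar Z_{\ell-1}^\top=P_\ell$, the derivative of $\bar Z_{\ell-1}v_\ell$ is $C\dot u_\ell$. We match the mean of $\dot u_\ell$ by taking
\[
\dot b_\ell=\tfrac1N\one^\top\big(\dot u_\ell-\dot Z_{\ell-1}v_\ell-Z_{\ell-1}\dot v_\ell\big).
\]
Differentiating $\bar Z_\ell=\bar Z_{\ell-1}-2\bar A_\ell v_\ell^\top$ gives
\[
\dot{\bar Z}_\ell=\bar Z_\ell\Omega_{\ell-1}+E_\ell+Q_\ell,\qquad
Q_\ell=E_{\ell-1}-E_\ell-2C\dot A_\ell v_\ell^\top-2\bar A_\ell\xi_\ell^\top .
\]
Neither $\xi_\ell$ nor $Q_\ell$ involves $\Omega_{\ell-1}$, so both are moderate.

The vectors $u_1,\dots,u_\ell$ have their prescribed derivatives. By \eqref{eq:coords}, so does $G_\ell=\bar Z_\ell\bar Z_\ell^\top$. Comparing with the last display shows that $Q_\ell\bar Z_\ell^\top$ is skew-symmetric. Put
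\[
\Pi=\bar Z_\ell^\top G_\ell^{-1}\bar Z_\ell,\qquad \Psi=\bar Z_\ell^\top G_\ell^{-1}Q_\ell,\qquad \Xi=\Psi-(I-\Pi)\Psi^\top .
\]
Then $\bar Z_\ell\Xi=Q_\ell$ and $\Xi+\Xi^\top=\Psi\Pi+\Pi\Psi^\top=0$. Also $\norm{\Xi}\le2\norm{Q_\ell}/\sqrt\mu$. So \eqref{eq:rot} holds with $\Omega_\ell=\Omega_{\ell-1}+\Xi$.

Each $\Omega_\ell$ is a sum of at most $L$ moderate terms, so all $\dot v_\ell$ are moderate. The same then holds for $\dot Z_\ell=-2\sum_{j\le\ell}(\dot A_jv_j^\top+A_j\dot v_j^\top)$, and hence for $\dot b_\ell$. For the readout, use \eqref{eq:vdot} and the formula for $\dot b_\ell$ with $\ell=L+1$, replacing $(v_\ell,u_\ell,b_\ell)$ by $(R,\tilde Y,c^\top)$. The matrix $R^\top\dot R=-R^\top\Omega_LR$ is skew-symmetric, so $\dot R$ is tangent to $\{R^\top R=I\}$. This proves \eqref{eq:PL}.

\paragraph{Step 5: descent.}
Let $\gamma\le1/(2\beta^2)$, let $\theta\in\cS$, and let $\theta^+$ be the next iterate. Put $\delta=\theta^+-\theta$. Since $\theta\in\cM$, the projection satisfies $\norm{\delta+\gamma\nabla J(\theta)}\le\gamma\norm{\nabla J(\theta)}$. Hence
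\[
\norm{\delta}\le2\gamma\beta\le1/\beta,\qquad \langle\nabla J(\theta),\delta\rangle\le-\norm{\delta}^2/(2\gamma).
\]
By Step~3, $J(\theta^+)\le J(\theta)-\norm{\delta}^2/(4\gamma)$ and $\theta^+\in\cS$. The vector $\delta+\gamma\nabla J(\theta)$ is normal to $\cM$ at $\theta^+$, so $\norm{\grad J(\theta^+)}\le(1/\gamma+\beta)\norm{\delta}\le2\norm{\delta}/\gamma$. Therefore
\[
J(\theta^+)\le J(\theta)-\frac{\gamma}{16}\norm{\grad J(\theta^+)}^2 .
\]
If $J(\theta_\nu)>\Phi(\zeta^*)+\varepsilon/4$, then by monotonicity and \eqref{eq:PL}, each of the first $\nu$ steps lowered $J$ by at least $\gamma\varepsilon^2/(256\Gamma^2)$. Since $0\le J\le2B$ on $\cS$, this forces $\nu\le512B\Gamma^2/(\gamma\varepsilon^2)$. For all larger $\nu$, Step~2 gives
\[
\cL(\tilde Y)\le J(\theta_\nu)\le\cL(Y^*)+\varepsilon/2\le2B .
\]

\paragraph{Step 6: removing the padding.}
Each row of $Y(\theta_\nu)$ is within $\eta$ of the corresponding row of $\tilde Y$. A nonnegative function with $B$-Lipschitz gradient satisfies $\norm{\nabla\phi_i}^2\le2B\phi_i$. By smoothness and Jensen's inequality,
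\[
\cL(Y(\theta_\nu))\le\cL(\tilde Y)+\eta\sqrt{2B\cL(\tilde Y)}+B\eta^2/2\le\cL(\tilde Y)+3B\eta\le\cL(Y^*)+\varepsilon .
\]
Any polynomial $p$ exceeding both $2\beta^2$ and $512B\Gamma^2/\varepsilon^2$ completes the proof. \qed

\section{Further Discussions}

\subsection{A Control-Theoretic Reading}

\citet{araujo} view a layer as a Lur'e system, and \eqref{eq:lmi} is then an analysis condition for fixed weights. Training is the corresponding synthesis problem. In linear control, synthesis becomes convex when the feedback gain is replaced by the state covariance and the cross-covariance of state and input. Profiles play this role here. The Gram matrix $G_\ell$ is the state, the preactivations $U_\ell$ replace the weights, and \eqref{eq:feas} is the familiar Schur complement constraint.

\subsection{Flat Local Minima}\label{app:flat}

Corollary~\ref{cor:valley} cannot be strengthened to say that every local minimum is global. Take inputs $-1,0,1$, targets $1,0,1$, and the mean squared loss. Choose biases so negative that every neuron is strictly inactive on the data. All nearby networks are then affine on the data, so the best affine fit $R=0$, $c=2/3$ is a local minimum with loss $2/9$. Yet $|x|=x+2\sigma(-x)$ has zero loss. This example exists at every width and depth, so gradient descent on the plain loss cannot succeed from every starting point. At the sizes of Theorem~\ref{thm:landscape}, such minima are plateaus that can be left without raising the loss.

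\end{document}
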